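# Secretary Matching With No Rejections via Transport Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online matching problems in which a known number $n$ of vertices arrive in uniformly random order, weights are non-negative, and every vertex must be matched. For bipartite matching with total offline capacity $n$, we give a $4$-competitive algorithm for arbitrary capacities. When all capacities are $2$ and $n$ is large, we obtain the ratio $2.46$. The previous ratios were $5.46$ for capacity $1$ and $4.62$ for capacity $2$ (Goyal 2022). For capacity $1$ and $n\ge2$ we prove a lower bound of $3n/(n+1)$, so the ratio $e$ is out of reach once rejections are forbidden. For online roommate matching with two beds per room and large $n$, we improve the ratio from $7.96$ to $5$. One ingredient is a $(3.4+\varepsilon)$-competitive algorithm for general graphs with $n$ large and even. We also show that the earlier algorithm for general graphs, stated to be $3.34$-competitive, has asymptotic ratio at least $3.4$.

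## 1 Introduction

Many allocation systems must serve each request before seeing the next. The secretary model describes such systems by letting an adversary choose the values and presenting the requests in random order. Algorithms for this model usually rely on turning requests away, which lets them learn about the instance without spending resources. A housing office with exactly one bed per applicant cannot do this. Every applicant consumes a bed, possibly the one that a later applicant values most.

Huzhang et al. (2017) and Goyal (2022) handled this constraint by running an algorithm designed for the model with rejections, and matching the vertices it would reject at random. An offline vertex can then be lost in two ways, to a deliberate match or to a random one, and the two losses compound.

We fix the total rate at which each offline vertex is consumed, through a random *schedule* that never sees the weights. At each step, a transportation problem couples the arriving vertex with the schedule's next choice so as to maximize the expected weight. The used offline vertices are then independent of the set of arrivals, and the competitive ratio can be bounded from the schedule alone. For roommate matching, this method also collects room valuations during the steps that a general matching algorithm spends exploring.

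### 1.1 Related Work

With rejections, the optimal ratio is $e$ for bipartite graphs (Kesselheim et al. 2013) and $12/5$ for general graphs (Ezra et al. 2020). From the first paper we take the idea of optimizing over all vertices seen so far and treating the current vertex as a random one among them. Section 4 builds on the algorithm of the second. With rejections and capacities at least $c$, a $1-O(1/\sqrt c)$ fraction of the optimum is attainable (Kleinberg 2005 for one offline vertex; Kesselheim et al. 2014 in general).

The roommate market is due to Chan et al. (2016). Huzhang et al. (2017) gave ratio $24.72$ for its online version and $6.18$ for no-rejection bipartite matching. The closest work to ours is Goyal (2022), whose models we use. It states the ratios $5.46$ and $4.62$ for capacities $1$ and $2$, $3.34$ for general graphs, and $7.96$ for roommates. We know of no later improvement.

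Our transport step adapts the Fair-Bias algorithm of Gupta et al. (2019). For i.i.d. arrivals from a known distribution, Fair-Bias transports that distribution to the free offline vertices, which keeps the free set uniformly random. In that model it attains ratio $2$ for maximum-weight perfect matching, first obtained by Chang et al. (2018). Harada (2026) combines Fair-Bias with empirical transport plans for minimum-cost metric matching under an unknown i.i.d. distribution. We use the idea with adversarial weights in random order, and with schedules that need not be uniform.

### 1.2 Our Contributions

1. For capacitated bipartite matching with all capacities equal to $2$, we give a $2.46$-competitive algorithm for large $n$ (Theorem 3).
2. For roommate matching, we give a $5$-competitive algorithm for large $n$ (Theorem 5).
3. For arbitrary capacities summing to $n$, we give an algorithm that is $4$-competitive for every $n$. It also obtains a $1-\pi/(2\sqrt c)$ fraction of the optimum if all capacities are at least $c$ (Theorem 1). For unit capacities and $n\ge2$, no algorithm has ratio below $3n/(n+1)$ (Theorem 2).
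4. For general matching, we obtain ratio $3.4+\varepsilon$ for any fixed $\varepsilon>0$ and large even $n$ (Theorem 4). This does not reach the stated $3.34$. However, Proposition 1 shows that the algorithm for which $3.34$ was stated has asymptotic ratio at least $3.4$.

The algorithms are randomized and take polynomial time.

## 2 Model and Preliminaries

The number $n$ of online vertices is known. They arrive in a uniformly random order $v_1,\dots,v_n$, and we write $S_t=\{v_1,\dots,v_t\}$. An algorithm is $\rho$-competitive if its expected value on every instance is at least $\mathrm{OPT}/\rho$, where $\mathrm{OPT}$ is the offline optimum. All weights are non-negative. Neither the $o(1)$ terms nor the meaning of "large $n$" depends on the weights.

When an algorithm optimizes over $S_t$, it breaks ties by vertex labels, so the solution does not depend on the order within $S_t$. Labels can be drawn at random if none are given.

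### 2.1 No-Rejection Capacitated Bipartite Matching

Each offline vertex $j\in L$ has a positive integer capacity $c_j$, and $\sum_jc_j=n$. An arriving vertex $v$ reveals $w(v,j)$ for all $j\in L$ and must be assigned at once to an offline vertex with spare capacity. As in Goyal (2022), BipartiteMatching1 and BipartiteMatching2 denote the cases $c_j\equiv1$ and $c_j\equiv2$.

Fix an optimal assignment. Let $N_j$ be the set of $c_j$ vertices it assigns to $j$, and let $\mathrm{OPT}_j=\sum_{v\in N_j}w(v,j)$.

### 2.2 No-Rejection General Matching

In GeneralMatching, $n$ is even and all vertices of a weighted complete graph are online. An arriving vertex reveals its edges to earlier vertices. It is then either matched to a waiting vertex or left waiting for a later arrival. The final matching must be perfect.

### 2.3 No-Rejection Roommate Matching

In RoommateMatching, $n=2m$ persons are placed in $m$ rooms with two beds each. An arriving person reveals a valuation for every room and a mutual utility with every earlier person, and must receive a bed at once. The welfare is the sum of all persons' valuations for their rooms and the mutual utilities of the $m$ pairs of roommates.

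## 3 Online Capacitated Bipartite Matching

Let $j_t$ be the offline vertex used in step $t$, and let $J_t=(j_1,\dots,j_t)$. A *schedule* is a rule that maps $J_{t-1}$ to a probability vector $q^t$ supported on the offline vertices with spare capacity. To run the schedule *alone* is to draw each $j_t$ from $q^t$. Alg1 turns any schedule into a matching algorithm.

> **Alg1.** In step $t=1,\dots,n$:
>
> 1. Obtain $q^t$ from the schedule.
> 2. Find $y\ge0$ maximizing $\sum_{v\in S_t}\sum_{j\in L}w(v,j)\,y_{vj}$ subject to
> $$\sum_{j\in L}y_{vj}=\frac1t\quad(v\in S_t),\qquad \sum_{v\in S_t}y_{vj}=q^t_j\quad(j\in L).$$
> 3. Assign $v_t$ to $j$ with probability $t\,y_{v_tj}$.

The program is feasible, for example with $y_{vj}=q^t_j/t$. A full vertex has $q^t_j=0$ and is never chosen.

**Lemma 1.** *In Alg1, $J_{t-1}$ is independent of $(S_t,v_t)$. Moreover, $J_t$ is independent of $S_t$ and has the same distribution as when the schedule runs alone.*

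*Proof.* We use induction on $t$, starting from the empty sequence $J_0$. Suppose that $J_{t-1}$ is independent of $S_{t-1}$. Given both, $v_t$ is uniform among the vertices outside $S_{t-1}$. Hence $J_{t-1}$ is independent of $(S_{t-1},v_t)$, or equivalently of $(S_t,v_t)$.

Now condition on $(S_t,J_{t-1})$. This determines $y$ and leaves $v_t$ uniform in $S_t$, so
$$\mathbb P(j_t=j\mid S_t,J_{t-1})=\sum_{v\in S_t}\frac1t\cdot t\,y_{vj}=q^t_j .$$
The right side is the schedule's own transition probability and does not involve $S_t$. This completes the induction. ∎

**Lemma 2.** *Let $X_j=|N_j\cap S_t|$. Then $X_j$ is independent of $q^t$, and*
$$\mathbb E\,w(v_t,j_t)\ \ge\ \sum_{j\in L}\frac{\mathrm{OPT}_j}{c_j}\;\mathbb E\min\Big(\frac{X_j}{t},\,q^t_j\Big).$$

*Proof.* By Lemma 1, the expected weight given $(S_t,J_{t-1})$ equals the optimal value of the program in line 2. Put $y'_{vj}=\min(X_j/t,q^t_j)/X_j$ for $v\in N_j\cap S_t$, and $y'_{vj}=0$ otherwise.

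The row sums of $y'$ are at most $1/t$ and its column sums are at most $q^t_j$. The missing row mass and the missing column mass have the same total, so $y'$ can be increased to a feasible solution. This does not lower its weight.

By Lemma 1, $S_t$ is a uniform $t$-subset independent of $q^t$. Therefore $\mathbb E\,y'_{vj}$ is the same for all $c_j$ vertices $v\in N_j$. These expectations sum to $\mathbb E\min(X_j/t,q^t_j)$, which gives the bound. ∎

### 3.1 BipartiteMatching1 and Arbitrary Capacities

Regard $j$ as a group of $c_j$ slots. The *uniform schedule* picks a uniformly random free slot.

**Theorem 1.** *For every $n$ and all capacities summing to $n$, Alg1 with the uniform schedule has expected weight at least*
$$\sum_{j\in L}\max\Big(\frac14,\ 1-\frac{\pi}{2\sqrt{c_j}}\Big)\mathrm{OPT}_j .$$
*In particular, it is $4$-competitive.*

*Proof.* Fix $j$ and $t$, and write $c=c_j$ and $r=n-t+1$. By Lemma 1, the free slots before step $t$ form a uniform $r$-subset of all slots. Thus $q^t_j$ is distributed as $R/r$, where $R$ counts the slots of $j$ in a uniform $r$-subset independent of $S_t$.

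Write $X_j=\sum_{i=1}^cI_i$ and $R=\sum_{i=1}^cI'_i$, where $I_i$ indicates that the $i$-th member of $N_j$ has arrived and $I'_i$ that the $i$-th slot of $j$ is free. Then
$$\mathbb E\min\Big(\frac{X_j}t,\frac Rr\Big)\ge\sum_{i=1}^c\mathbb E\min\Big(\frac{I_i}t,\frac{I'_i}r\Big)=c\cdot\frac{tr}{n^2}\cdot\frac1{\max(t,r)}=\frac{c\min(t,r)}{n^2}.$$
Since $\sum_t\min(t,n-t+1)=\lfloor (n+1)^2/4\rfloor\ge n^2/4$, Lemma 2 gives $\mathrm{OPT}_j$ a total coefficient of at least $1/4$.

For the second bound, both $X_j/t$ and $R/r$ have mean $c/n$. The hypergeometric variable $X_j$ has variance at most $c\frac tn(1-\frac tn)$, and the same holds for $R$ with $r$ in place of $t$. From $\min(a,b)=(a+b-|a-b|)/2$ we get
$$\mathbb E\min\Big(\frac{X_j}t,\frac Rr\Big)\ge\frac cn-\frac{\sqrt c}{2n}\left(\sqrt{\frac{n-t}t}+\sqrt{\frac{n-r}r}\right).$$
Sum over $t$, divide by $c$, and use $\frac1n\sum_{t=1}^n\sqrt{(n-t)/t}\le\int_0^1\sqrt{(1-x)/x}\,dx=\pi/2$. ∎

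The next bound exceeds $e$ for $n\ge10$. Its proof hides the classical game of guessing the larger of two numbers (see Cover 1987) at a random offline vertex.

**Theorem 2.** *For $n\ge2$, no randomized algorithm for BipartiteMatching1 has competitive ratio below $3n/(n+1)$.*

*Proof.* Fix large integers $H$ and $N$. Choose, uniformly and independently, an offline vertex $j^*$, an exponent $i\in\{1,\dots,N\}$, and an ordered pair of distinct online vertices, called heavy and light. Their edges to $j^*$ have weights $H^i$ and $H^{i-1}$ respectively, and all other weights are zero. Call a run a *success* if the heavy vertex receives $j^*$. The expected fraction of $\mathrm{OPT}$ obtained is at most $\mathbb P(\text{success})+1/H$.

Let $T$ be the step in which the first vertex of the pair arrives, so that $\mathbb ET=(n+1)/3$. Success requires $j^*$ to be free at step $T$. The earlier decisions do not depend on $j^*$, so this has probability
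$$\frac{\mathbb E[n-T+1]}{n}=\frac{2(n+1)}{3n}.$$

Condition on the algorithm's coins, the arrival order, $j^*$, and the unordered pair. These determine whether $j^*$ is free at step $T$. There remain $2N$ equally likely outcomes, given by $i$ and by which vertex is heavy. For $1\le\ell<N$, the outcomes "$i=\ell$, heavy first" and "$i=\ell+1$, light first" look identical at step $T$. The first succeeds only if $j^*$ is used in that step, and the second only if it is not. So at most $N+1$ outcomes succeed, and
$$\mathbb P(\text{success})\le\frac{N+1}{2N}\cdot\frac{2(n+1)}{3n}.$$
Let $H$ and $N$ tend to infinity. ∎

### 3.2 BipartiteMatching2

There are now $m=n/2$ offline vertices, each empty, half-full or full. A *two-class schedule* is specified by numbers $p_t\in[0,1]$. In step $t$ it selects the class of empty vertices with probability $p_t$, and the class of half-full vertices otherwise. If the selected class has no member, it switches to the other class. It then picks a uniform member of the class.

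The gain of such a schedule is described by the function
$$\varphi(x,z,p)=(1-x)\min(z,2xp)+x\min(z,xp).$$

**Lemma 3.** *Run Alg1 with a two-class schedule. Let $K_0$ and $K_1$ be the numbers of empty and half-full vertices before step $t$. There are numbers $\gamma_t\in[0,1/n]$, independent of the weights, such that $\mathbb E\,w(v_t,j_t)\ge\gamma_t\mathrm{OPT}$ and the following holds. If $n\to\infty$ with $t/n\to x\in(0,1)$, $p_t\to p$, and $(K_0/m,K_1/m)\to(f,h)$ in probability, then*
$$n\gamma_t\to\varphi(x,f,p)+\varphi(x,h,1-p).$$

*Proof.* Let $X$ count how many of two fixed online vertices lie in $S_t$. The schedule treats offline vertices symmetrically, so by Lemma 1 the expectation in Lemma 2 is the same for every $j$. It therefore equals $\frac1m\mathbb E\sum_j\min(X/t,q^t_j)$.

Each empty vertex has $q^t_j\ge p_t/K_0$, and each half-full vertex has $q^t_j\ge(1-p_t)/K_1$. So we may take
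$$\gamma_t=\frac1n\,\mathbb E\Big[\min\Big(\frac{K_0X}t,p_t\Big)+\min\Big(\frac{K_1X}t,1-p_t\Big)\Big].$$
In the limit, $\mathbb P(X=1)\to2x(1-x)$, $\mathbb P(X=2)\to x^2$ and $K_0/t\to f/(2x)$. The expectation of the first minimum tends to
$$2x(1-x)\min\Big(\frac f{2x},p\Big)+x^2\min\Big(\frac fx,p\Big)=\varphi(x,f,p).$$
The second minimum is handled in the same way. ∎

In Lemma 2, an offline vertex can use mass $1/t$ if one of its optimal neighbors has arrived, and a further $1/t$ if both have. Our schedule hands out the first portions before the second portions. It serves empty vertices first in each round and gives them any excess.

This principle leads to the following target $f(x)$ for the fraction of empty vertices after $xn$ steps. Let
$$x_2=\frac{2+\sqrt2}8\approx0.426777,\qquad C_1=\frac{1+\sqrt2}{96},\qquad C_2=\frac{7-\sqrt2}{96}.$$
Let $x_4\approx0.615465$ be the root of $2x^2-3x^3=C_2$ in $(1/2,2/3)$, and put $C_3=x_4^4(9x_4/5-1)\approx0.0154732$. Let $x_5\approx0.802196$ be the root of $x^4(1-6x/5)=C_3$ in $(2/3,5/6)$.

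| Piece | Interval | $f(x)$ | $p(x)=-f'(x)/2$ |
|---|---|---|---|
| I | $[0,1/4]$ | $1-2x$ | $1$ |
| II | $[1/4,x_2]$ | $1/(8x)$ | $1/(16x^2)$ |
| III | $[x_2,1/2]$ | $1-4x/3-C_1/x^2$ | $2/3-C_1/x^3$ |
| IV | $[1/2,x_4]$ | $C_2/x^2$ | $C_2/x^3$ |
| V | $[x_4,x_5]$ | $1-6x/5-C_3/x^4$ | $3/5-2C_3/x^5$ |
| VI | $[x_5,1]$ | $0$ | $0$ |

The constants make $f$ continuous. The function $p$ is monotone on each piece, and its endpoint values show that $0<p<1$ on $(1/4,x_5)$. The corresponding target for the fraction of half-full vertices is $h(x)=2-2x-2f(x)$.

> **Alg2.** Run Alg1 with the two-class schedule $p_t=m\big(f(\tfrac{t-1}n)-f(\tfrac tn)\big)$.

Here $p_t$ is the average of $p$ over $[(t-1)/n,t/n]$. Rounding it to a multiple of $1/n^2$ affects none of the limits below. The next two lemmas are proved in Appendix A.

**Lemma 4.** *For the functions $f,h,p$ above,*
$$\int_0^1\big[\varphi(x,f(x),p(x))+\varphi(x,h(x),1-p(x))\big]\,dx>0.4076 .$$

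**Lemma 5.** *Fix $x\in(0,1)$. Before step $\lceil xn\rceil$ of Alg2, $(K_0/m,K_1/m)\to(f(x),h(x))$ in probability.*

**Theorem 3.** *For large $n$, Alg2 has expected weight at least $0.4076\,\mathrm{OPT}$. In particular, it is $2.46$-competitive for BipartiteMatching2.*

*Proof.* By Lemmas 3 and 5, the bounded functions $x\mapsto n\gamma_{\lceil xn\rceil}$ converge to the integrand of Lemma 4 at every $x$ other than the breakpoints. By dominated convergence, $\sum_t\gamma_t$ converges to that integral, which exceeds $0.4076>1/2.46$. ∎

## 4 Online General Matching

Alg3 has parameters $0<\kappa<1/2<\sigma<1$. We define
$$A(x)=\frac x3+\frac{2\kappa^3}{3x^2}$$
and require $A(\sigma)<1-\sigma$. Let $k=\lfloor\kappa n\rfloor$ and $s=\lfloor\sigma n\rfloor$, with $n$ large enough that $k\ge3$.

For a set $S$ of at least two vertices, let $\pi_S$ be a permutation of $S$ without fixed points that maximizes $\sum_{v\in S}w(v,\pi_S(v))$. Finding it is an assignment problem. The *target* of step $t>k$ is $u_t=\pi_{S_t}(v_t)$.

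Each vertex $u\in S_t$ carries a flag $b_t(u)\in\{0,1\}$. All flags equal $1$ at time $k$. In step $t>k$ we set
$$b_t(u_t)=0,\qquad b_t(v_t)=\begin{cases}1-b_{t-1}(u_t)&t\le s,\\0&t>s,\end{cases}\tag{1}$$
and leave the other flags unchanged. The flags are determined by the arrival order, whatever matches are made. Up to step $s$ they follow the process of Ezra et al. (2020), with permutations in place of perfect matchings.

Each vertex also draws an independent *deadline* $D\in[\sigma,1]$ with
$$\mathbb P(D\ge x)=\frac{x(1-x)}{\sigma(1-\sigma)}\qquad(\sigma\le x\le1).$$
A vertex $u\in S_{t-1}$ is *live* in step $t$ if $b_{t-1}(u)=1$ and its deadline is at least $t/n$. The deadlines release vertices for the matches that the no-rejection rule forces.

> **Alg3.** Leave $v_1,\dots,v_k$ waiting. In step $t>k$:
>
> 1. If $u_t$ is live and waiting, match $v_t$ to $u_t$.
> 2. Otherwise, if fewer than $n-t+1$ vertices are waiting, leave $v_t$ waiting.
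> 3. Otherwise, match $v_t$ to a waiting vertex, choosing one that is not live if possible.

The number of vertices waiting before step $t$ has the parity of $n-t+1$. By induction it never exceeds $n-t+1$, so Alg3 always ends with a perfect matching.

**Lemma 6.** *For $t>k$, $\ \mathbb E\,w(v_t,u_t)\ge\dfrac{2(t-2)}{n(n-1)}\,\mathrm{OPT}$.*

*Proof.* Let $W$ be the weight of the optimal edges that lie inside $S_t$, so $\mathbb EW=\frac{t(t-1)}{n(n-1)}\mathrm{OPT}$. Turn each of these edges into a $2$-cycle. If at least two vertices remain, put them in one further cycle. If exactly one remains, insert it into the lightest $2$-cycle, which loses the lightest of $t-1$ arcs. Hence $\pi_{S_t}$ has weight at least $2W(t-2)/(t-1)$. Given $S_t$, the pair $(v_t,u_t)$ is uniform among the $t$ arcs of $\pi_{S_t}$. ∎

For $t\le s$, the next lemma is the analogue of Lemma 3.2 of Ezra et al. (2020).

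**Lemma 7.** *For $t\ge k$, every $t$-set $S$ and every $u\in S$, we have $\mathbb P(b_t(u)=1\mid S_t=S)=a_t$, where*
$$a_t=\frac13+\frac23\cdot\frac{k(k-1)(k-2)}{t(t-1)(t-2)}\quad(t\le s),\qquad a_t=a_s\,\frac{s(s-1)}{t(t-1)}\quad(t>s).\tag{2}$$

*Proof.* We use induction from $a_k=1$. Given $S_t=S$, the vertex $v_t$ is uniform in $S$, and the others arrive in uniform order. There are three cases.

- If $v_t=\pi_S^{-1}(u)$, then $b_t(u)=0$.
- If $v_t=u$, then $b_t(u)=1$ with probability $1-a_{t-1}$ for $t\le s$, and with probability $0$ for $t>s$.
- For each of the other $t-2$ choices, $b_t(u)=1$ with probability $a_{t-1}$.

So $ta_t=(t-3)a_{t-1}+1$ for $t\le s$, and $ta_t=(t-2)a_{t-1}$ for $t>s$. Formula (2) solves these recurrences. ∎

Given $S_{t-1}$, each of its vertices is therefore live in step $t$ with probability $\lambda_t=a_{t-1}\mathbb P(D\ge t/n)$. By (2), uniformly in $t>k$,
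$$\frac{(t-1)\lambda_t}n=B(t/n)+o(1),\qquad B(x)=\begin{cases}A(x)&\kappa\le x\le\sigma,\\[2pt]A(\sigma)\dfrac{1-x}{1-\sigma}&\sigma\le x\le1.\end{cases}\tag{3}$$
The convex function $A(x)+x$ is below $1$ at both $\kappa$ and $\sigma$. It follows that $B(x)<1-x$ on $[\kappa,1)$.

Let $Y_t$ be the number of live vertices in step $t$. Call the step *crowded* if $Y_t\ge n-t+1$.

**Lemma 8.** *Fix $\varepsilon>0$. Uniformly over $k<t\le(1-\varepsilon)n$ and all $(t-1)$-sets $S$, the probability that step $t$ is crowded given $S_{t-1}=S$ is $e^{-\Omega(n)}$.*

*Proof.* Let $F=\sum_{u\in S}b_{t-1}(u)$, and reveal the arrivals backwards. Once $v_{t-1},\dots,v_{r+1}$ are revealed, their targets and the set $S_r$ are known. We claim that then
$$F=d_r+\sum_{u\in S_r}\theta_r(u)\,b_r(u),$$
where $d_r$ and $\theta_r(u)\in\{-1,0,1\}$ are determined by what has been revealed.

For $r=t-1$, take $d_r=0$ and $\theta_r\equiv1$. To pass from $r$ to $r-1$, substitute (1):

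- If $r\le s$, then $d_{r-1}=d_r+\theta_r(v_r)$ and $\theta_{r-1}(u_r)=-\theta_r(v_r)$.
- If $r>s$, then $d_{r-1}=d_r$ and $\theta_{r-1}(u_r)=0$.

The other coefficients on $S_{r-1}$ do not change, which proves the claim.

By Lemma 7, the Doob martingale of $F$ is $Z_r=d_r+a_r\sum_{u\in S_r}\theta_r(u)$. It runs from $Z_{t-1}=(t-1)a_{t-1}$ to $Z_k=F$. In one step, $d_r$ changes by at most $1$ and the sum of the coefficients by at most $3$. The recurrences for $a_r$ give $r|a_r-a_{r-1}|\le2$. Thus $|Z_{r-1}-Z_r|\le6$.

Given the arrival order, $Y_t$ is binomial with parameters $F$ and $\mathbb P(D\ge t/n)$. For any $\delta>0$, the inequalities of Azuma and Hoeffding now give
$$\mathbb P\big(Y_t\ge(t-1)\lambda_t+2\delta n\ \big|\ S_{t-1}=S\big)\le e^{-\delta^2n/72}+e^{-2\delta^2n}.$$
Choose $3\delta=\min_{\kappa\le x\le1-\varepsilon}(1-x-B(x))>0$ and apply (3). ∎

**Lemma 9.** *If none of the steps $k+1,\dots,t-1$ is crowded, then every vertex that is live in step $t$ is waiting.*

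*Proof.* We first show that after each step $r$ with $k\le r\le\min(s,t-1)$, the waiting vertices are exactly those with flag $1$. This is true for $r=k$. Suppose it holds before step $r\le s$. No deadline has passed, so the waiting vertices are exactly the live ones. The step is not crowded, so line 3 is not reached. Lines 1 and 2 change the waiting set exactly as (1) changes the flags.

Now let $s<r<t$, and suppose that all vertices live in step $r$ are waiting. No new vertex becomes live after this step. Line 1 removes $u_r$ from the waiting set, but also clears its flag. If line 3 is reached, then $n-r+1>Y_r$ vertices are waiting, so the one chosen is not live. Hence all vertices live in step $r+1$ are waiting. ∎

**Theorem 4.** *For fixed parameters as above, Alg3 has expected weight at least $(\beta(\kappa,\sigma)-o(1))\,\mathrm{OPT}$, where*
$$\beta(\kappa,\sigma)=\frac{\sigma^2}3+\kappa^2-\frac{4\kappa^3}{3\sigma}+(1-\sigma)A(\sigma).$$
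*For every $\varepsilon>0$, suitable parameters make it $(17/5+\varepsilon)$-competitive for GeneralMatching when $n$ is large.*

*Proof.* Fix $\eta>0$ and a step $k<t\le(1-\eta)n$. Condition on $(S_t,v_t)$. This fixes $u_t$ and leaves the earlier order uniform, so $u_t$ is live with probability $\lambda_t$.

For $r<t$, the count $Y_r$ is independent of the later arrivals given $S_{r-1}$. By Lemma 8 and a union bound, some earlier step is crowded with conditional probability $o(1)$. By Lemma 9, the edge $v_tu_t$ is therefore taken with conditional probability at least $\lambda_t-o(1)$.

By Lemma 6 and (3), these steps contribute at least $\big(2\int_\kappa^{1-\eta}B(x)\,dx-o(1)\big)\mathrm{OPT}$. Since $\eta$ is arbitrary and $2\int_\kappa^1B(x)\,dx=\beta(\kappa,\sigma)$, the first claim follows.

For the second, take $\kappa=6/17$. Then $A(12/17)=5/17$, and convexity gives $A(\sigma)<1-\sigma$ for $1/2<\sigma<12/17$. As $\sigma\to12/17$, we have $\beta\to(48+36-24+25)/289=5/17$. ∎

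The following proposition explains why we do not use the factor $3.34$ stated in Theorem 3 of Goyal (2022).

**Proposition 1.** *The general matching algorithm of Goyal (2022, Algorithm 3 of the arXiv version) has competitive ratio at least $17/5-o(1)$.*

*Proof.* That algorithm runs the algorithm of Ezra et al. with $k=\lfloor6n/17\rfloor$ exploration steps, until the number of waiting vertices equals the number still to arrive. From then on it matches every arrival.

Let $W_t$ be the number of vertices waiting after step $t$. Then $W_t\le n-t$. Also, $W_t$ is at most the corresponding number in the unmodified algorithm of Ezra et al., because that number falls by at most one per step. Their Lemma 3.2 states that in the unmodified algorithm each vertex of $S_t$ is unmatched with the probability given by the first formula in (2), for all $t\ge k$. So, with $\kappa=6/17$,
$$\mathbb EW_t/n\le\min\big(A(t/n),\,1-t/n\big)+o(1).$$

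Take any instance with generic positive weights, and raise the weight of one uniformly random edge until the other weights are negligible. The run is unchanged until the second endpoint of this edge arrives. The edge can be taken only if that happens after step $k$ while the first endpoint is waiting. This event has probability
$$\binom n2^{-1}\sum_{t>k}\mathbb EW_{t-1}\le2\int_{6/17}^{12/17}A(x)\,dx+2\int_{12/17}^1(1-x)\,dx+o(1)=\frac5{17}+o(1),$$
where $W_t$ refers to the run on the original instance. Some choice of the edge does no better than this average. ∎

The discrepancy appears to come from Lemma 8 of that paper. Near the last step, its bound on the availability of a partner exceeds the fraction of earlier vertices that can still be waiting.

## 5 Online Roommate Matching

Goyal (2022) chooses at random between an algorithm for room valuations and an algorithm for mutual utilities. We keep the random choice, but our second branch earns both kinds of utility. Alg3 leaves its first $k$ arrivals waiting and is indifferent to the rooms they occupy, so Alg1 can choose those rooms.

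> **Alg4.** With probability $0.31$, run Alg2 on the room valuations. Otherwise, run Alg3 on the mutual utilities with $\kappa=0.4$ and $\sigma=0.68$, and assign rooms as follows.
>
> 1. Place the first $k$ persons by Alg1 on the room valuations, using the two-class schedule with $p_t=1$.
> 2. Give any later person whom Alg3 leaves waiting an arbitrary empty room.
> 3. Put any person whom Alg3 matches on arrival in the partner's room.

The parameters are admissible because $A(0.68)=0.3189\ldots<0.32$. The first $k$ persons receive distinct rooms. Exactly $m$ persons ever wait in Alg3, so line 2 always finds an empty room.

**Theorem 5.** *For large $n$, Alg4 is $5$-competitive for RoommateMatching.*

*Proof.* Let $\mathrm{OPT}_{RV}$ be the largest possible total of room valuations, and $\mathrm{OPT}_{MU}$ the largest possible total of mutual utilities. Their sum is at least $\mathrm{OPT}$. By Theorem 3, the first branch earns at least $0.4076\,\mathrm{OPT}_{RV}$.

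In the second branch, the choice of rooms does not affect Alg3. Since $\beta(0.4,0.68)=0.290703\ldots$, Theorem 4 gives expected mutual utility at least $0.2907\,\mathrm{OPT}_{MU}$ for large $n$.

Lemma 3 applies to the first $k$ steps of this branch, with $K_0=m-t+1$ and $p_t=1$. Up to $o(1)$, the fraction of $\mathrm{OPT}_{RV}$ that they earn is at least
$$\begin{aligned}\int_0^{2/5}\varphi(x,1-2x,1)\,dx&=\int_0^{1/4}(2x-x^2)\,dx+\int_{1/4}^{1/3}(1-3x+3x^2)\,dx+\int_{1/3}^{2/5}(1-2x)\,dx\\&=\frac{77}{864}+\frac4{225}>0.1068 .\end{aligned}$$
For large $n$, the expected welfare is therefore at least
$$(0.31\cdot0.4076+0.69\cdot0.1068)\,\mathrm{OPT}_{RV}+0.69\cdot0.2907\,\mathrm{OPT}_{MU}.$$
The two coefficients are $0.200048$ and $0.200583$, so this is at least $\mathrm{OPT}/5$. ∎

## 6 Conclusion

Consuming capacity according to a schedule that ignores the weights gives ratio $4$ for no-rejection bipartite matching with any capacities. For large $n$, it leads to the ratios $2.46$ for capacity $2$ and $5$ for roommates. We do not claim that these ratios are optimal.

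For unit capacities, the best asymptotic ratio now lies between $3$ and $4$, and determining it is open. For general graphs, we do not know whether an asymptotic ratio below $17/5$ is possible. For roommates, our analysis of the second branch of Alg4 counts no room valuations after step $k$, and collecting some of them would lower the ratio further.

## Appendix A: Proofs of Lemmas 4 and 5 for BipartiteMatching2

*Proof of Lemma 4.* The function $\varphi(x,z,p)$ has three regimes, which agree on their common boundaries:
$$\varphi(x,z,p)=\begin{cases}(2x-x^2)p&\text{(a) if }z\ge2xp,\\(1-x)z+x^2p&\text{(b) if }xp\le z\le2xp,\\z&\text{(c) if }z\le xp.\end{cases}$$
Since $f'\ge-2$, the functions $U=4x-2+f$ and $V=3x-2+f$ are increasing. By the choice of constants, $U(x_2)=0$ and $V(x_4)=0$. We check that on each piece the pairs $(f,p)$ and $(h,1-p)$ lie in the same regime.

- **I.** Here $p=1$, $f\ge2x$ and $h\ge0$. Both pairs are in (a).
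- **II.** Here $f=2xp$ and $h-2x(1-p)=-U\ge0$. Both are in (a).
- **III.** Here $h=2x(1-p)$, $\,2xp-f=U\ge0$ and $f-xp=1-2x\ge0$. Both are in (b).
- **IV.** Here $f=xp$, $\,h-x(1-p)=-V\ge0$ and $2x(1-p)-h=4x-2\ge0$. Both are in (b).
- **V.** Here $h=x(1-p)$ and $xp-f=V\ge0$. Both are in (c).
- **VI.** Here $f=p=0$ and $h=2-2x\le x$. Both are in (c).

Using $f+h=2-2x-f$, we obtain the integrands below. Each is a linear combination of integer powers of $x$ and is integrated term by term.

| Piece | Integrand | Integral exceeds |
|---|---|---|
| I and II | $2x-x^2$ | $0.15622$ |
| III | $(1-x)(2-2x-f)+x^2$ | $0.04757$ |
| IV | $(1-x)(2-2x-f)+x^2$ | $0.07172$ |
| V | $2-2x-f$ | $0.09297$ |
| VI | $2-2x$ | $0.03912$ |

The last column sums to $0.40760$. ∎

*Proof of Lemma 5.* By Lemma 1 we may run the schedule alone. Let $\xi_t$ indicate that it initially selects the empty class in step $t$. These indicators are independent, and $\sum_{r\le t}\mathbb E\xi_r=m(1-f(t/n))$. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every partial sum is within $n^{2/3}$ of its mean. Assume this event.

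After $t$ steps the spare capacity is $2K_0+K_1=n-t$. So, as long as no switch of class has occurred,
$$|K_0-mf(t/n)|\le n^{2/3},\qquad|K_1-mh(t/n)|\le2n^{2/3}.\tag{4}$$

No switch occurs in steps $t\le n/4$, where $p_t=1$ and empty vertices remain. Fix $x'\in(1/4,x_5)$. On $[1/4,x']$ both $f$ and $h$ are continuous and positive. For $h$, this follows from $h(1/4)=1/2$ and the inequality $h\ge x(1-p)$ established above on pieces II–V. By induction, for large $n$, (4) keeps both classes non-empty from step $n/4$ through step $x'n$, so no switch occurs there. This proves the lemma for $x<x_5$.

For $x\ge x_5$, note that $K_0$ never increases and that $f(x')\to0$ as $x'\to x_5$. Hence $K_0/m\to0$, and $2K_0+K_1=n-t$ gives $K_1/m\to2-2x=h(x)$. ∎
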